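# Prescribing the equilibria of a linearly elastic body in a steady planar Navier–Stokes flow by one localized control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the steady Navier–Stokes equations in a planar channel, coupled through the Cauchy stress with a smooth linearly elastic body that is clamped to a rigid core. For small data this system is known to have a differentiable control-to-state map. We show that without smallness, and at every viscosity, its equilibria can be prescribed. Take finitely many deformations that are sustained by surface loads and are free of contact and interpenetration, and any closed disc in the channel that avoids all the deformed bodies. Then there is one smooth force, supported in this disc and with zero resultant and torque, for which the system has an equilibrium as close as we wish to each of these deformations. A single deformation can be approximated without any force, by changing the inflow at fixed flux on an arbitrarily short part of the inlet. We obtain no bound on the controls and make no claim about stability.

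## 1. Introduction

Our subject is the steady fluid-structure interaction (FSI) problem in the configuration of Lasiecka, Szulc and Żochowski [13]. A linearly elastic body, clamped to a rigid core, lies in a two-dimensional channel. The fluid velocity is prescribed at the inlet, vanishes on the walls and on the deformed body, and satisfies the do-nothing condition at the outlet. Hintermüller and Kröner [11] proved that the map from the inflow to the state is continuously differentiable on a small ball. We ask which states can be reached outside this ball, and what becomes of the control-to-state map there.

Call a displacement *admissible* if it solves the elasticity equations with some surface load and embeds the body in the channel. These conditions are necessary for an equilibrium. For every viscosity $\nu>0$ and every inflow $g_0$ we prove the following, with approximation in $W^{2,q}$, $2<q<\infty$.

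(a) *One force produces any finite family of equilibria* (Theorem 6.6). Let $u_1^*,\dots,u_k^*$ be admissible, and let $B$ be a disc whose closure lies in the fluid for each of them. There is a single $f\in C_c^\infty(B)^2$ for which the FSI problem has an equilibrium near every $u_j^*$.

(b) *The inflow alone reaches every shape* (Theorem 5.2). Every admissible displacement is a limit of equilibria with $f=0$. Their inflows have the flux of $g_0$ and differ from $g_0$ only on a given arc. In particular, the drag can be made negative at any flux.

Thus a control acting in an arbitrarily small disc need not determine the shape of the body even approximately. This is an effect of inertia: (a) is false for Stokes flow (Remark 6.7). We do not know whether the force in (a) can be replaced by an inflow. We couple through the full fluid stress, as in [9, 19]. Remark 6.8 treats the pressure-only coupling of [11, 13], for a restricted class of targets.

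There are three difficulties. (i) Under large loads the linearized free boundary problem need not be elliptic. We show that it is elliptic for a dense set of targets. (ii) A force that holds the body in a given shape has to be moved into a small disc, and linear Runge approximation does not apply to large flows. We use a strong potential flow which carries bounded vorticity. (iii) The $k$ forces obtained in this way have to be replaced by one. We first allow an additional stress that depends linearly on the local velocity. With it we build an array of small switches, each having two steady states, and each equilibrium uses its own setting of the switches. We then generate the additional stress by rapidly oscillating flows.

**Related literature.** *On steady FSI problems:* existence for small data is due to Grandmont [9], Galdi and Kyed [7], and [13]. Differentiability in the data was shown by Wick and Wollner [19] and in [11]. Mikuš and Muha [14] recently proved analyticity near the trivial state for a beam model. For spring-mounted rigid bodies, large data and bifurcation are studied in [1, 2].

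*On approximation and control:* Runge theorems for Stokes flow are given by Glass and Horsin [8] and by Higaki and Sueur [10], and one for the $p$-Laplacian by Pellegrino and Teixeira [16]. Transporting vorticity by a strong potential flow is the idea of Coron's return method [3], of which Section 4 is a steady version.

*On non-uniqueness:* two flows have the same force exactly when their difference solves the equation linearized at their mean. This observation goes back to Yudovich [20] and underlies our switch. A mean stress linear in the mean velocity is the anisotropic kinetic alpha effect of Frisch, She and Sulem [5]. Our oscillatory correctors resemble those of convex integration [4]. For the complex form of the equations see [18].

**Notation.** We write $a^\perp=(-a_2,a_1)$, $a\times b=a^\perp\cdot b$, and $\varepsilon(v)$ for the symmetric gradient. We often omit the number of components in function spaces. A force is *balanced* if it is orthogonal to the infinitesimal rigid motions, that is, if its resultant and torque vanish. The constant $C$ may change from line to line. Standard facts on the Stokes system and on Bogovskii's operator are taken from [6].

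**Structure of the paper.** Section 2 introduces the model and Section 3 its linearization. Section 4 continues a flow along a cylinder. Section 5 proves (b) and Section 6 proves (a). The appendix contains two Fourier computations.

## 2. The domain and the model

Let $D=(0,L)\times(0,1)$, with inlet $\Gamma_{\rm in}$ at $x_1=0$, outlet $\Gamma_{\rm out}$ at $x_1=L$, and walls $\Gamma_{\rm wall}$. The body $\Omega_1\Subset D$ lies between two nested smooth Jordan curves, the inner one $\Gamma_1$ and the outer one $\Gamma$. We parametrize $\Gamma$ clockwise by arc length and denote the derivative by a prime. The elastic stress is $\sigma[u]=\mathcal A\varepsilon(u)$. The tensor $\mathcal A\in C^\infty(\overline\Omega_1)$ has the usual symmetries and is positive definite on symmetric matrices. Fix $2<q<\infty$.

**Definition 2.1.** A displacement $u\in W^{2,q}(\Omega_1)$ is *admissible* if $\operatorname{div}\sigma[u]=0$, $u|_{\Gamma_1}=0$, and $\mathrm{id}+u$ maps $\overline\Omega_1$ injectively into $D$ with positive Jacobian. We then put $y=(\mathrm{id}+u)|_\Gamma$, and $\Omega_2[u]$ is the part of $D$ outside the curve $y(\Gamma)$.

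We identify $u$ with its trace in $H=W^{2-1/q,q}(\Gamma)^2$. The admissible displacements form an open subset of $H$. With $n_1$ the outer normal of $\Omega_1$, the traction $\Lambda u=\sigma[u]n_1$ defines an isomorphism from $H$ to $H_1=W^{1-1/q,q}(\Gamma)^2$.

Let $\mathcal G_{3/2}$ consist of the $g\in H^{3/2}(\Gamma_{\rm in})^2$ that vanish at the endpoints, and put $\mathbb T(w,p)=2\nu\varepsilon(w)-pI$. The FSI problem is
$$
\left\{\begin{aligned}
-\nu\Delta w+(w\cdot\nabla)w+\nabla p&=f,\quad \operatorname{div}w=0&&\text{in }\Omega_2[u],\\
w&=g&&\text{on }\Gamma_{\rm in},\\
w&=0&&\text{on }\Gamma_{\rm wall}\cup y(\Gamma),\\
\nu\partial_nw-pn&=0&&\text{on }\Gamma_{\rm out},\\
\Lambda u&=\mathbb T(w,p)(y)\,y'^\perp&&\text{on }\Gamma .
\end{aligned}\right.\tag{2.1}
$$
A *solution* consists of an admissible $u$ and a weak solution $(w,p)\in H^1\times L^2$ of the fluid equations which is of class $W^{2,q}\times W^{1,q}$ near the interface and satisfies the last line.

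Dividing $w,g$ by $\nu$ and $p,f,\mathcal A$ by $\nu^2$, we assume $\nu=1$ in all proofs. In Section 3 and Proposition 5.1 we also allow a bulged inlet $x_1=-\beta(x_2)$ with $0\le\beta\in C_c^\infty(0,1)$.

## 3. The linearized equations

### 3.1. The complementing condition

We use the following standard facts, see [12]. For the elasticity and Stokes systems, the map from Dirichlet data to traction on a smooth boundary curve is a classical pseudodifferential operator of order one. Its principal symbol is that of the half-plane problem with frozen coefficients. An elliptic operator of order one is Fredholm from $H$ to $H_1$.

Our operators are real, so it suffices to consider the frequency $\xi=1$. There the symbol $\Lambda_0$ of $\Lambda$ is Hermitian and positive definite, by the energy identity.

For smooth admissible $u$ put $\tau=y'/|y'|$ and $n=\tau^\perp$. Define the shear $\gamma$ and the pressure $p_0$ by $\Lambda u=\gamma y'-p_0y'^\perp$. In the frame $(\tau,n)$ write
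$$
\Lambda_0=\begin{pmatrix}\lambda_1&\lambda_3+i\lambda_4\\ \lambda_3-i\lambda_4&\lambda_2\end{pmatrix},\qquad
M=\Lambda_0-\begin{pmatrix}i\gamma&2\gamma+ip_0\\-ip_0&-i\gamma\end{pmatrix}.
$$

**Hypothesis 3.1.** The displacement $u^*$ is smooth and admissible, and $\det M\ne0$ on $\Gamma$.

**Lemma 3.2.** *The displacements satisfying Hypothesis 3.1 are dense among the admissible ones.*

*Proof.* With $m=\lambda_4-p_0$ we have
$$
\det M=\lambda_1\lambda_2-\lambda_3^2+\gamma^2+2\gamma\lambda_3-m^2+i\gamma(\lambda_1-\lambda_2-2m).
$$
The $\lambda_j$ are smooth functions of $(x,y')$. At a zero there are two possibilities. Either $\gamma=0$ and $m^2=\lambda_1\lambda_2-\lambda_3^2>0$, or $2m=\lambda_1-\lambda_2$ and $(\gamma+\lambda_3)^2$ equals a smooth function of $(x,y')$. So the zeros lie in finitely many three-dimensional submanifolds of the five-dimensional space of variables $(x,y',\gamma,p_0)$.

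It suffices to perturb a smooth admissible $u$. Let $\ell$ be arc length measured from $x_0\in\Gamma$, and let $c\in\mathbb R^2$. For $h=ck^{-1}\cos k\ell$ and $h=ck^{-1}\sin k\ell$, with $k\in 2\pi|\Gamma|^{-1}\mathbb N$, the pair $(h',\Lambda h)(x_0)$ tends as $k\to\infty$ to $(0,(\operatorname{Re}\Lambda_0)c)$ and $(c,(\operatorname{Im}\Lambda_0)c)$ respectively. Hence $h\mapsto(h',\Lambda h)(x_0)$ is onto $\mathbb R^4$.

By compactness, one finite-dimensional space $H_0$ of smooth $h$ achieves this for all $x_0$. The map sending $(x,h)\in\Gamma\times H_0$ to the variables $(x,y',\gamma,p_0)$ of $u+h$ is then a submersion for small $h$. The preimage of the above submanifolds has dimension $\dim H_0-1$, so its projection to $H_0$ is a null set. ∎

### 3.2. Transformation to the target domain

Fix $u^*$ satisfying Hypothesis 3.1, an inflow $g$, and an open disc $B\Subset\Omega:=\Omega_2[u^*]$. Let $\Sigma=y(\Gamma)$ and $C_j=\{x\in\Omega:\operatorname{dist}(x,\Sigma)<j\delta_0\}$. We take $\delta_0$ so small that $\overline{C_3}$ is a smooth collar disjoint from $\overline B\cup\partial D$. We shall use the following observation twice.

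(R) *If a rigid motion $\varphi$ satisfies $\int\varphi\cdot\nabla\pi=0$ for all smooth $\pi$ vanishing near the interface and the outlet, then $\varphi=0$.*

Indeed, $\varphi$ is then tangent to the walls and to the inlet.

Start from the Stokes flow in $\Omega$ with the fluid boundary conditions of (2.1). Add a pressure and a velocity $\nabla^\perp(a\operatorname{dist}(\cdot,\Sigma)^2)$, both smooth and supported near $\Sigma$, so that the last line of (2.1) holds for $u^*$. By (R), a further smooth pressure makes the force of the resulting flow balanced. We obtain a solution $(u^*,w_b,p_b)$ of (2.1) with a balanced force $f_b$. The functions $w_b,p_b,f_b$ are smooth on $\overline{C_3}$, and $f_b\in L^r(\Omega)$ for all $r<2$.

Fix $r\in(1,2)$ with $2r/(2-r)>q$. Let $V$ be the space of $v\in H^1(\Omega)^2$ vanishing on $\partial\Omega\setminus\Gamma_{\rm out}$. Define $\mathrm{St}(v,\pi)\in V'$ by $\varphi\mapsto\int\nabla v\cdot\nabla\varphi-\pi\operatorname{div}\varphi$. Put
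$$
Y_1=L^r(\Omega)^2\cap L^q(C_2)^2,\qquad Y_2=\{d\in W^{1,q}(\Omega):d=0\text{ outside }C_1\},
$$
$$
X=\{(v,\pi)\in V\times L^2(\Omega):\mathrm{St}(v,\pi)\in Y_1,\ \operatorname{div}v\in Y_2\}.
$$
The mixed Stokes problem is uniquely solvable in $V\times L^2$. So $(\mathrm{St},\operatorname{div}):X\to Y_1\times Y_2$ is an isomorphism for the graph norm.

By local regularity, $X$ embeds into $W^{2,r}\times W^{1,r}$ away from $\partial D$ and into $W^{2,q}\times W^{1,q}$ on $C_{3/2}$. The velocity embeds compactly into $H^1(\Omega)\cap W^{1,q}(C_2)$, since $Y_1\times Y_2\subset V'\times L^2$ is compact and $2r/(2-r)>q$. No regularity at the corners is needed.

For $h\in H$ let $\mathcal Eh$ be the harmonic extension of $h\circ y^{-1}$ to $\Omega$, with zero data on $\partial D$, multiplied by a cutoff that equals one near $\Sigma$ and vanishes outside $C_{1/2}$. For small $h$, the flow map $\Phi=\mathrm{id}+\mathcal Eh$ is a $W^{2,q}$ diffeomorphism onto $\Omega_2[u^*+h]$. A *state* $U=(h,v,\pi)\in H\times X$, with $h$ small, stands for
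$$
u=u^*+h,\qquad (w,p)=(w_b+v,\,p_b+\pi)\circ\Phi^{-1}.
$$
With $f$ the left-hand side of the momentum equation, and $y$ belonging to $u$, put
$$
\mathcal F(U)=\big(f\circ\Phi,\ (\operatorname{div}w)\circ\Phi,\ \Lambda u-\mathbb T(w,p)(y)y'^\perp\big)\in Y:=Y_1\times Y_2\times H_1 .
$$
The map $\mathcal F$ is smooth, because $W^{1,q}$ is an algebra and $\Phi=\mathrm{id}$ outside $C_{1/2}$.

### 3.3. The Fredholm property

**Lemma 3.3.** *(i) $\mathcal F'(0)$ is Fredholm. (ii) If two states differ only by a velocity and pressure of class $W^{2,q}\times W^{1,q}$ with compact support in $\Omega$, then their derivatives $\mathcal F'$ differ by a compact operator.*

*Proof.* (i) Put $\tilde v=v-(\mathcal Eh\cdot\nabla)w_b$ and $\tilde\pi=\pi-\mathcal Eh\cdot\nabla p_b$. The linearized convection, the term $(\mathcal Eh\cdot\nabla)f_b$, and the boundary term in which $h$ is not differentiated are compact. Without them, $\mathcal F'(0)(h,v,\pi)$ is
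$$
\big(\mathrm{St}(\tilde v,\tilde\pi),\ \operatorname{div}\tilde v,\ \Lambda h-\mathbb T(\tilde v,\tilde\pi)y'^\perp-\mathbb T(w_b,p_b)h'^\perp\big).
$$
The first two components are an isomorphism in $(v,\pi)$. So it suffices to study the third as a function of $h$ when the first two vanish.

Then $(\tilde v,\tilde\pi)$ is the Stokes flow with $\tilde v=-\gamma(h\cdot n)\tau$ on $\Sigma$. In the half-plane, boundary data $(c,0)e^{ikx_1}$ give the stream function $-cx_2e^{ikx_1-|k|x_2}$ and the traction $(-2|k|c,0)e^{ikx_1}$. Hence $\mathbb T(\tilde v,\tilde\pi)y'^\perp$ has the symbol $2\gamma|\xi|(h\cdot n)\tau$. On $\Sigma$ we also have $\mathbb T(w_b,p_b)=-p_0I+\gamma(\tau\otimes n+n\otimes\tau)$. The symbol of the third component at $\xi=1$ is therefore $M$, which is invertible.

(ii) In the directions $(v,\pi)$ the difference consists of convection terms. In the direction $h$ it involves $\mathcal Eh$ only on a compact subset of $\Omega$, where $\mathcal E$ is smoothing. ∎

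At a state $U$ we represent the first component of a functional $(\ell_1,\ell_2,\ell_3)\in Y'$ as $\ell_1(f\circ\Phi)=\int_{\Omega_2[u]}f\cdot\varphi$, with $\varphi$ integrable.

**Lemma 3.4.** *Let $h$ be sufficiently small. If a functional annihilates the range of $\mathcal F'(U)$ and its $\varphi$ is a rigid motion, then the functional is zero.*

*Proof.* Variations of the pressure and (R) give $\varphi=0$.

Next, every element of $H_1$ is the traction of a solenoidal variation supported near the interface. The normal part is supplied by the pressure. For the tangential part, take $v\in W^{2,q}$ supported near the interface and vanishing on it, whose normal derivative is the prescribed tangent field. Its divergence lies in $W_0^{1,q}(\Phi(C_1))$ and has mean zero. Bogovskii's operator removes it by a correction in $W^{2,q}_0$. Hence $\ell_3=0$.

Finally, the second component of $\mathcal F'(U)$ maps $X$ onto $Y_2$ for $h=0$, and thus for small $h$. So $\ell_2=0$. ∎

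## 4. Continuation of a flow along a cylinder

Let $Q(t_1,t_2)=(t_1,t_2)\times\mathbb R/2\pi\mathbb Z$, with coordinates $(t,\theta)$, and fix $0<a_0<\ell$. For $N\in\mathbb N$, the harmonic functions
$$
\phi_N=e^{Nt}\cos N\theta,\qquad \Psi_N=-e^{Nt}\sin N\theta
$$
satisfy $\nabla^\perp\Psi_N=\nabla\phi_N$. This flow is negligible for $t<0$ and very strong for $t>0$. We write
$$
L_Nz=-\Delta z+(\nabla\phi_N+v)\cdot\nabla z,\qquad \omega^\flat(t,\theta)=\omega(\min(t,0),\theta).
$$

**Lemma 4.1.** *Let $0<a<1$ and $0\le\delta\le1$. Let $v$ be a vector field on $Q(-a,\ell)$ with $2a|v|\le1$ for $t\le0$. Let $\omega$ be given on $\overline{Q(-a,0)}$, put $b=\omega(0,\cdot)$, and assume $\|v\|_\infty,\|\omega\|_{C^2},\|b\|_{C^3}\le K$. Suppose that $z\in C^2(\overline{Q(-a,\ell)})$ equals $\omega^\flat$ on the boundary, and*
$$
L_Nz=0\ \ (t\ge0),\qquad |L_Nz+\Delta\omega-v\cdot\nabla\omega|\le\delta\ \ (t<0).
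$$
*Then $|z-\omega^\flat|\le a^2\delta+C/N$ for $N\ge C$, where $C=C(a,K)$.*

*Proof.* Put $\mu=\min(1,e^{Nt})$. Let $\zeta$ be smooth and monotone, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Put $m(t)=(1-\zeta(Nt))t$. We use three barriers.

The first is
$$
z_1=\omega(m(t),\theta)+N^{-1}\zeta(Nt)\big(3K\cos N\theta-\tfrac12b'\sin2N\theta\big).
$$
It satisfies $|z_1-\omega^\flat|\le C/N$, $|\nabla z_1|\le C$ and $|\nabla^2z_1|\le CN$. For $t\ge0$,
$$
\nabla\phi_N\cdot\nabla z_1=Ne^{Nt}\sin^2N\theta\,\big(3K-2b'\sin N\theta+N^{-1}b''\cos N\theta\big)\ge0 .
$$
Since $z_1=\omega$ for $t\le-1/N$, we get $L_N(z_1-z)\ge-\delta-CN\mu$ everywhere.

The second is $z_2=a^2-m^2\in[0,a^2]$. For $t\le-1/N$ we have $L_Nz_2\ge2-2a|v|-2aN\mu$, and elsewhere $|L_Nz_2|\le C$. So $L_Nz_2\ge1-CN\mu$.

For the third, $F(x)=\arctan(x/2)$ satisfies $|F''|\le F'/2$. Hence
$$
L_NF(\phi_N)\ge F'(\phi_N)\big(\tfrac12N^2e^{2Nt}-KNe^{Nt}\big)\ge\tfrac1{10}N^2\mu^2-C.
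$$
The function $k=-(1-\zeta(Nt))e^{Nt}$ satisfies $L_Nk\ge\frac12N^2\mu-C_1N^2\mu^2$ for $N\ge2K$. Therefore $z_3=2N^{-1}(k+10C_1F(\phi_N))$ satisfies $|z_3|\le C/N$ and $L_Nz_3\ge N\mu-C/N$.

Choose $C_2$ large, and then $C_3$. The function
$$
z_1+(\delta+C_3/N)z_2+C_2z_3+C_3/N-z
$$
is a supersolution and is nonnegative on the boundary. The maximum principle gives the upper bound. Replacing $(z,\omega)$ by $(-z,-\omega)$ gives the lower bound. ∎

Let $\rho>0$ be smooth on $\overline{Q(-a_0,\ell)}$. The vorticity operator in conformal coordinates is
$$
\mathcal V(\psi)=-\Delta\omega+\nabla^\perp\psi\cdot\nabla\omega,\qquad\omega=\rho^{-1}\Delta\psi .
$$
Let $\mathcal C$ be the space of $C^{1/3}$ functions supported in $\overline{Q(-a_0/2,0)}$.

**Proposition 4.2.** *Let $e\mapsto\psi[e]$ be continuous from a neighbourhood of $0$ in $\mathcal C$ to $C^{4,1/3}(\overline{Q(-a_0,a_0)})$, with $\mathcal V(\psi[e])=e$. Then there are arbitrarily small $e$ for which some $\tilde\psi\in C^4(Q(-a_0,\ell))$ satisfies $\mathcal V(\tilde\psi)=0$ and $\tilde\psi=\psi[e]$ for $t\le-a_0/2$.*

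*Proof.* *Step 1: constants.* Extend $\psi=\psi[e]$ to $Q(-a_0,\ell)$ by a bounded linear extension operator. Take any $\epsilon$ so small that $\psi$ is bounded in $C^{4,1/3}$ for $\|e\|\le\epsilon$. Let $K_0\ge1$ bound $|\nabla\psi|$ and $|\nabla\omega|$ there.

Let $G$ be the inverse of the Dirichlet Laplacian on $Q(-a_0,\ell)$. It is bounded from $L^\infty$ to $C^{1,2/3}$, so $|\nabla G(\rho\xi)|\le c_0\|\xi\|_\infty$. Fix $a\le a_0/2$ with
$$
2a(K_0+1)\le1,\qquad 2a^2K_0(1+c_0)\le1 .
$$
The number $\delta>0$, with $K_0(1+c_0)\delta\le1$, will be fixed in Step 3.

The function $G(\rho(\omega^\flat-\omega))$ is bounded in $C^{2,1/3}$. For $t\le0$ it is harmonic and equals
$$
\sum_{n\in\mathbb Z} c_n\frac{\sinh n(t+a_0)}{\sinh na_0}e^{in\theta},\qquad |c_n|\le C(1+|n|)^{-7/3},
$$
where the quotient is $(t+a_0)/a_0$ for $n=0$. Subtract the terms with $|n|\le n_0(\delta)$, which are harmonic on the whole cylinder. We obtain $\varphi_0[e]$, bounded and continuous in $C^{2,1/3}$, with
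$$
\Delta\varphi_0=\rho(\omega^\flat-\omega),\qquad\|\varphi_0\|_{C^1(Q(-a_0,0))}\le\delta .
$$

*Step 2: the vorticity.* Consider the closed convex set of pairs $(e,\xi)$ in which $\|e\|_{C^{1/3}}\le\epsilon$, $e$ is supported in the band $-3a/4\le t\le-a/2$, and $\xi\in C(\overline{Q(-a,\ell)})$ satisfies $|\xi|\le\delta$. Extend $\xi$ by zero and put
$$
\varphi=\varphi_0+G(\rho\xi),\qquad v=\nabla^\perp(\psi+\varphi).
$$
Solve $L_Nz=e$ in $Q(-a,\ell)$ with boundary values $\omega^\flat$, and put $\hat\xi=z-\omega^\flat$.

For $t<0$ we have $-\Delta\omega+v\cdot\nabla\omega=e+\nabla^\perp\varphi\cdot\nabla\omega$. Since $e$ vanishes near $t=0$, interior estimates bound $\omega(0,\cdot)$ in $C^3$. For $N$ large, uniformly in $(e,\xi)$, Lemma 4.1 gives
$$
|\hat\xi|\le a^2K_0(1+c_0)\delta+C/N\le\delta .
$$

*Step 3: the cutoff error.* Put $\eta=\Psi_N+\varphi_0+G(\rho\hat\xi)$, so that $\Delta(\psi+\eta)=\rho z$ on $Q(-a,\ell)$. On $Q(-a,-a/8)$ we have
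$$
L_N\hat\xi=-(\nabla\phi_N+\nabla^\perp\varphi)\cdot\nabla\omega,\qquad\Delta\eta=\rho\hat\xi .
$$
There $\varphi_0$ is harmonic, and $\phi_N,\Psi_N\to0$ with all derivatives. For $N$ large, interior Schauder estimates give $\|\eta\|_{C^{4,2/3}}\le C\delta$ near the band, with $C$ independent of $\delta$, $n_0$ and $N$.

Let $\chi(t)$ pass from $0$ to $1$ inside the band. Put $\mathcal R(\eta)=\mathcal V(\psi+\eta)-\mathcal V(\psi)$ and
$$
\hat e=\chi\mathcal R(\eta)-\mathcal R(\chi\eta).
$$
This function is supported in the band. Since $\mathcal R$ contains at most three derivatives of $\psi$, we have $\|\hat e\|_{C^{2/3}}\le C\delta$. Fix $\delta$ so that $\|\hat e\|_{C^{1/3}}\le\epsilon$, then $n_0$, and then $N$.

*Step 4: the fixed point.* The map $(e,\xi)\mapsto(\hat e,\hat\xi)$ preserves our convex set and is continuous. It is compact, since $\hat e$ is bounded in $C^{2/3}$ and $\hat\xi$ is uniformly Lipschitz for fixed $N$. Schauder's theorem gives a fixed point.

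At this point $\mathcal V(\psi+\eta)=L_Nz=e$, so $\mathcal R(\eta)=0$ for $-a<t<0$. Put $\tilde\psi=\psi+\chi\eta$. For $t>-a/2$ we have $\mathcal V(\tilde\psi)=e=0$. For $t<0$ we have $\mathcal V(\tilde\psi)=e+\mathcal R(\chi\eta)=e-\hat e=0$. ∎

## 5. One prescribed equilibrium

**Proposition 5.1.** *In the setting of Section 3.2, let $B_0\Subset B$ be a disc. There are states $U$, with $h$ arbitrarily small, which solve (2.1) with a balanced force in $C_c^\infty(B_0)^2$ and at which $\mathcal F'(U)$ is Fredholm.*

*Proof.* *Step 1: a force supported in a simply connected set.* Decompose $\Omega$ into Whitney squares, and call two squares adjacent if they share a segment. Choose a spanning tree of this graph and join the open squares across the corresponding open segments. This gives a simply connected open set $O\subset\Omega$ of full measure.

For $f\in Y_1$ let $\mathcal M(h,f)\in\mathbb R^3$ be the resultant and torque of $f\circ\Phi^{-1}$. The system
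$$
\mathcal F(U)=(f,0,0),\qquad\mathcal M(h,f)=0\tag{5.1}
$$
is solved by $(0,f_b)$. Suppose that a functional annihilates its linearization in all directions $U$ and all directions $f\in C_c^\infty(O)^2$. Then its $\varphi$ equals almost everywhere the rigid motion given by its $\mathbb R^3$ component. As $\mathcal M$ does not depend on $(v,\pi)$, the proof of Lemma 3.4 shows that the functional vanishes.

By Lemma 3.3(i), a finite-dimensional space $\mathcal N\subset C_c^\infty(O)^2$ of force directions therefore makes the linearization onto, with finite-dimensional kernel. Now $C_c^\infty(O)^2$ is dense in $Y_1$. For $f_0$ in this space and close to $f_b$, the implicit function theorem gives a solution $(U_1,f_1)$ of (5.1) with $f_1\in f_0+\mathcal N$ and $U_1$ as small as we wish. The linearization there is still onto.

*Step 2: conformal coordinates.* Let $\Phi_1$ be the flow map of $U_1$. Let $F$ map the unit disc conformally onto $\Phi_1(O)$, with $F(0)\in B_0$. Use the coordinates
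$$
x=F(e^{-3a_0-t-i\theta}),\qquad \rho=|\partial_tx|^2,
$$
and regard $F(0)$ as $t=\infty$. For small $a_0$, the images under $\Phi_1$ of the supports of $f_0$ and of the elements of $\mathcal N$ lie in $\{t>2a_0\}$. Choose $\ell>a_0+1$ with $\{t\ge\ell-1\}\subset B_0$. A flow $\nabla^\perp\psi$ with force $f$ satisfies $\mathcal V(\psi)=\rho\operatorname{curl}f$.

For $e\in\mathcal C$, subtract from $e/\rho$ a multiple of a fixed bump function in $\{t>2a_0\}$, so that its integral over the plane vanishes. Its Biot–Savart field is then a gradient outside $\{t\ge-a_0/2\}$. Subtracting the gradient of a cut-off potential gives a force $f_e\in C^{1,1/3}$. It is supported in $\{t\ge-3a_0/4\}$, is bounded and linear in $e$, and satisfies $\rho\operatorname{curl}f_e=e$ for $t\le a_0$.

The map $(h,e)\mapsto f_e\circ\Phi\in Y_1$ is $C^1$. So the implicit function theorem gives solutions $U[e]$ of (5.1) with $f\in f_0+\mathcal N+f_e\circ\Phi$, continuous in $e$, with $U[0]=U_1$. For small $e$, the physical force on $\{|t|<2a_0\}$ is $f_e$. By interior regularity the stream functions $\psi[e]$, normalized at a point, satisfy the assumptions of Proposition 4.2.

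*Step 3: replacement.* Take $e$ and $\tilde\psi$ from that proposition, and replace the velocity of $U[e]$ by $\nabla^\perp\tilde\psi$ on $\{-a_0<t<\ell\}$. On this annulus the field $-\Delta w+(w\cdot\nabla)w$ is curl-free. It equals $-\nabla p$ near the outer boundary. Hence the pressure continues as a single-valued function, and the new flow is a smooth unforced solution there.

Cut off the stream function and the pressure in $\{\ell-1<t<\ell\}$. This gives a state $U$ with a force in $C_c^\infty(B_0)^2$. It differs from $U[e]$ only on a compact subset of the fluid. The two forces thus differ by the divergence of a compactly supported symmetric tensor, so the new force is balanced. By Lemma 3.3, $\mathcal F'(U)$ is Fredholm. ∎

**Theorem 5.2.** *Let $\nu>0$ and $g_0\in\mathcal G_{3/2}$, and let $\Gamma_c\subset\Gamma_{\rm in}$ be a nonempty open arc. For every admissible $u^*$ and every $\epsilon>0$ there is $g\in\mathcal G_{3/2}$ such that:*

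1. *$g-g_0$ has compact support in $\Gamma_c$ and zero flux;*
2. *problem (2.1) with $f=0$ has a solution with $\|u-u^*\|_{W^{2,q}}<\epsilon$.*

*Proof.* By Lemma 3.2 we may assume Hypothesis 3.1. Bulge the inlet by a nonzero $\beta$ supported in $\Gamma_c$. At the point $(-\beta(x_2),x_2)$ prescribe the velocity $(g_{0,1}-\beta'g_{0,2},\,g_{0,2})(x_2)$. This inflow has the flux of $g_0$.

Apply Proposition 5.1 with $B$ in the bulge, restrict the solution to the original channel, and let $g$ be its trace on $\Gamma_{\rm in}$. The velocity is $H^2$ up to the smooth part of the bulged inlet, so $g\in\mathcal G_{3/2}$. We have $g=g_0$ where $\beta=0$, and the fluxes agree by the divergence theorem. ∎

The drag is $e_1\cdot\int_\Gamma\Lambda u$. For small $\delta>0$ the displacement $u^*=-\delta\Lambda^{-1}e_1$ is admissible. So the drag can be made negative at any flux and viscosity.

## 6. Several equilibria for one force

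### 6.1. Perturbations by stresses

From now on we identify vectors with complex numbers, and $\partial,\bar\partial$ are the Cauchy–Riemann operators. A complex function $S$ represents a trace-free symmetric stress, with force $\partial S$. For a complex function $Z$ put
$$
\mathcal DZ=-8i\bar\partial^2Z,\qquad\mathcal WZ=\nabla^\perp\operatorname{Re}Z=2i\bar\partial\operatorname{Re}Z .
$$
For solenoidal $w$ we have $-\Delta w+(w\cdot\nabla)w=\partial(w^2-4\bar\partial w)+\nabla|w|^2/2$. Hence, if we add $z=\mathcal WZ$ to the velocity and $\Delta\operatorname{Im}Z-w\cdot z-|z|^2/2$ to the pressure, the stress increases by
$$
\mathcal DZ+2wz+z^2.\tag{6.1}
$$
Products written without a dot are complex products. We call this operation *adding $Z$*. If $Z$ has compact support in the fluid, it affects neither the body nor the boundary conditions.

The fundamental solution of $\mathcal D$ is $E(x)=i\bar x/(8\pi x)$. Put $\mathcal Ue=\mathcal W(E*e)$. This is a real-linear operator whose kernel is homogeneous of degree $-1$. Define $s\in(r,2)$ by $2/s=1/2+1/r$. By the Calderón–Zygmund, Sobolev and Hardy inequalities,
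$$
\|\nabla\mathcal Ue\|_s+\|\mathcal Ue\|_{2s/(2-s)}+\||x|^{-1}\mathcal Ue\|_s\le C\|e\|_s\quad\text{on }\mathbb C.\tag{6.2}
$$
In the intermediate steps we allow solutions that are only $W^{1,s}\times L^s$ near $\overline B$. If the force is smooth, they are smooth there by interior regularity.

**Lemma 6.1.** *In the setting of Proposition 5.1, let $\epsilon>0$. For $e$ near $0$ in $L^s(B;\mathbb C)$ there are solutions of (2.1) with $\|u-u^*\|_{W^{2,q}}<\epsilon$ and force $\partial(S[e]+e)$. The map $e\mapsto S[e]$ is smooth into a finite-dimensional subspace of $C_c^\infty(B_0)$, and $e\mapsto w[e]-\mathcal Ue$ is smooth into $W^{2,r}(B)\subset L^\infty(B)$.*

*Proof.* Take $U$ and its force $f$ from Proposition 5.1. Since the resultant vanishes, $f=\operatorname{div}T$ with $T\in C_c^\infty(B_0)$. Since the torque vanishes, $T_{12}-T_{21}=\operatorname{div}b$ with $b\in C_c^\infty(B_0)$. Subtracting the matrix with rows $\nabla^\perp b_1,\nabla^\perp b_2$ makes $T$ symmetric. After a change of the pressure, $f=\partial S_*$ with $S_*\in C_c^\infty(B_0)$.

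Suppose that a functional annihilates the range of $\mathcal F'(U)$ and all forces in $\partial C_c^\infty(B_0)$. Its $\varphi$ solves
$$
-\Delta\varphi-2\varepsilon(\varphi)w+\nabla\pi=0,\qquad\operatorname{div}\varphi=0,
$$
and $\varepsilon(\varphi)=0$ in $B_0$. Off the support of $f$, both $w$ and $\varphi$ are real analytic [15]. So $\varphi$ is analytic in the whole fluid domain and is a rigid motion. By Lemma 3.4 the functional vanishes. Hence finitely many forces from $\partial C_c^\infty(B_0)$ complement the range.

Let $\chi\in C_c^\infty(\Omega\setminus\overline{C_3})$ equal one near $\overline B$, and put $Z=\chi E*e$ and $z=\mathcal WZ$. We seek a state near $U$, with velocity $w_1$, whose force is
$$
\partial(S+e-\mathcal DZ-2w_1z-z^2).
$$
The function $e-\mathcal DZ$ is smooth, and $z\nabla z\in L^r$ by the choice of $s$. So this force is a smooth function of the unknowns and of $e$, with values in $Y_1$. The implicit function theorem provides the state and $S=S[e]$. Now add $Z$. ∎

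Fix $u_1^*,\dots,u_k^*$ satisfying Hypothesis 3.1, an inflow, and $\epsilon>0$. Fix discs $B_0\Subset B$ with $B\Subset\Omega_2[u_j^*]$ for all $j$. A *feedback* is a smooth compactly supported field $\alpha$ of real-linear maps $\mathbb C\to\mathbb C$.

**Definition 6.2.** Let $\alpha$ be a feedback supported in $B$. A *family with feedback $\alpha$* assigns $k$ solutions of (2.1) to each $e=(e_1,\dots,e_k)$ near $0$ in $L^s(B)^k$. They satisfy $\|u_j-u_j^*\|_{W^{2,q}}<\epsilon$ and have forces
$$
\partial(S+\alpha w_j+e_j),
$$
where $S\in C_c^\infty(B)$ may depend on $e$ but not on $j$. The maps $e\mapsto w_j\in W^{1,s}(B)$ are smooth.

We shall construct a family with some feedback and then remove the feedback.

### 6.2. A switch

Let $\psi_0=\mu(|x|)\sin2\theta$, where $\mu$ is smooth, $\mu'>0$ on $(0,\infty)$, $\mu(t)=t^2$ for small $t$, and $\mu(t)=1-t^{-2}$ for large $t$. Choose a smooth $Z_0$ with $8\pi\operatorname{Re}Z_0=\psi_0$, such that $8\pi Z_0=-ix^2$ near $0$ and $8\pi Z_0=i\bar x/x-ix^{-2}$ near infinity. Put
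$$
\eta=\mathcal DZ_0,\qquad d=\mathcal WZ_0 .
$$
Then $\eta$ is supported in an annulus. Liouville's theorem applied to $Z_0-E*\eta$ shows that $\int\eta=1$ and $d=\mathcal U\eta$. Moreover $|d|\le C/|x|$, and $d\ne0$ except at the origin.

If $\alpha d=\eta$ and $b$ is real, the two flows $w=\pm bd$ both have the stress $b^2d^2+\alpha w$. The next lemma makes both of them nondegenerate.

**Lemma 6.3.** *For every sufficiently small $b>0$ there is a feedback $\alpha$ on $\mathbb C$ with $\alpha d=\eta$ such that both operators $\mathcal L_\pm=I+(\pm2bd-\alpha)\mathcal U$ are injective on $L^s(\mathbb C)$.*

*Proof.* By (6.2), $\|2bd\,\mathcal U\|<1$ for small $b$, and $\alpha\mathcal U$ is compact. So $\mathcal L_\pm$ are Fredholm of index zero. Multiplication by $\eta/d$ is a feedback with $\alpha d=\eta$. Among all such feedbacks choose one that minimizes $\dim\ker\mathcal L_++\dim\ker\mathcal L_-$.

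Suppose that one of the operators, written as $I+m\mathcal U$, has a kernel element $e\ne0$. It then has a cokernel element $e^*\ne0$. The field $v=\mathcal Ue=\nabla^\perp\phi$ is smooth by interior regularity.

For $\beta\in C_c^\infty(\mathbb C;\mathbb C)$, we may add the map $z\mapsto\beta\,(d\times z)$ to $\alpha$ without changing $\alpha d$. By minimality and upper semicontinuity, the kernel dimensions are constant under small multiples of this perturbation. So the Lyapunov–Schmidt matrix vanishes identically, and hence so does its derivative. This gives $\int e^*\cdot\beta\,(d\times v)=0$ for all $\beta$, that is,
$$
e^*\,(d\times v)=0.\tag{6.3}
$$

We claim that $e^*$ vanishes on no open set. Testing the adjoint equation with $\mathcal DZ$, $Z\in C_c^\infty$, gives $8i\partial^2e^*=\operatorname{curl}(m^{\!\top}e^*)$. This system is elliptic, so $e^*$ is smooth. Solve $\mathcal D\varphi=e^*$ on $\mathbb C$. Since the curl is real, $\operatorname{Im}\varphi$ is biharmonic. Subtracting an element of $\ker\mathcal D$, we can take $\varphi$ real, and
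$$
4\Delta^2\varphi=\operatorname{curl}(m^{\!\top}\mathcal D\varphi).
$$
If $e^*=0$ on a disc, we subtract a combination of $1,x_1,x_2,|x|^2$ so that $\varphi=0$ there. By Protter's theorem [17], a smooth function that locally satisfies $|\Delta^2\varphi|\le C\sum_{j\le3}|\nabla^j\varphi|$ and vanishes on a disc vanishes identically. This contradicts $e^*\ne0$ and proves the claim.

By (6.3), $\phi$ is therefore constant on the level curves of $\psi_0$. In the first quadrant these curves are connected and symmetric about the diagonal. Thus $\phi=F(\psi_0)$ there, and $\phi$ is even under reflection in the diagonal. Outside a large disc,
$$
8\pi\Delta^2\phi=\pm b\,(\nabla^\perp\psi_0\cdot\nabla\Delta\phi+\nabla^\perp\phi\cdot\nabla\Delta\psi_0).
$$
In the quadrant, the left side is even under the reflection and the right side is odd. So both vanish there, and by analyticity they vanish everywhere outside the disc.

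A biharmonic function near infinity with gradient in $L^{2s/(2-s)}$ has the form
$$
c_0+c_1\sin2\theta+c_2\cos2\theta+c_3\log|x|+O(|x|^{-1}).
$$
Following the level curves to infinity gives $c_3=c_2=0$ and $\phi=c_0+c_1\psi_0$ outside the disc. Since $\nabla^\perp\psi_0\cdot\nabla\Delta\psi_0\not\equiv0$ there, $c_1=0$. All level curves off the axes leave the disc, so $\phi$ is constant. Hence $e=-mv=0$, a contradiction. ∎

### 6.3. An array of switches

**Proposition 6.4.** *There is a family with some feedback $\alpha$.*

*Proof.* Lemma 6.1 gives $w_j=w_j[e_j]$ and $S_j=S_j[e_j]$. We restrict $e$ to a ball on which these maps and their first two derivatives are bounded.

*Step 1: the array.* Consider the squares $K$ that meet $B_0$ in a grid of small mesh $R$. In each of them place $4k$ disjoint discs $D_m$ of radius $cR$, with centres $x_m$. Label them by the pairs $(l_m,\zeta_m)\in\{1,\dots,k\}\times\{\pm1,\pm i\}$. Put
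$$
b_m=C_0R^2+\tfrac14\operatorname{Re}\Big(\bar\zeta_m\int_KS_{l_m}\Big),\qquad
\varsigma_{jm}=\begin{cases}1,&j=l_m,\\-1,&j\ne l_m,\end{cases}
$$
with $C_0$ so large that $R^2\le b_m\le CR^2$. With $S_0=\frac12\sum_lS_l$ we have
$$
\sum_{x_m\in K}\varsigma_{jm}b_m\zeta_m=\int_K(S_j-S_0).\tag{6.4}
$$

For $0<\varrho\ll R$, let $\eta_m$ and $d_m$ be obtained by applying $\mathcal D$ and $\mathcal W$ to $Z_0(\zeta_m^{-1/2}(x-x_m)/\varrho)$. For $\varrho=0$, put $\eta_m=\zeta_m\delta_{x_m}$ and $d_m=\mathcal U\eta_m$. In both cases $\eta_m$ has mass $\zeta_m$ and $|d_m|\le C/|x-x_m|$.

Take cutoffs $\chi\in C_c^\infty(B)$, equal to one near $\overline B_0$, and $\chi_m\in C_c^\infty(D_m)$, equal to one on the concentric disc of half the radius. Put
$$
\mu_j=\sum_m\varsigma_{jm}b_m\eta_m-S_j+S_0,\qquad Z_j=\chi\,E*\mu_j,\qquad \kappa_j=\mathcal DZ_j-\mu_j,
$$
$$
a_j=\sum_m\varsigma_{jm}b_m\chi_md_m,\qquad\hat z_j=\mathcal WZ_j-a_j .
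$$
By (6.1), adding $Z_j$ to the $j$-th solution gives it the stress
$$
S_0+a_j^2+\sum_m\varsigma_{jm}b_m\eta_m+\mathcal H^\varrho_j(e),\tag{6.5}
$$
where
$$
\mathcal H_j^\varrho(e)=e_j+\kappa_j+2a_j(w_j+\hat z_j)+2w_j\hat z_j+\hat z_j^2 .
$$
For $\varrho=0$ we use only the last formula. The discs are disjoint and $\varsigma_{jm}^2=1$, so $a_j^2$ does not depend on $j$.

*Step 2: choice of $R$.* By (6.4), the part of $\mu_j$ in each square has mass zero and total variation at most $CR^2$. At distance $t\ge2R$, a square therefore contributes at most $CR^3/t^2$ to $\mathcal U\mu_j$. The nearer squares contribute at most $CR$ to $\hat z_j$. Summation gives
$$
\|\hat z_j\|_\infty\le CR|\log R|,\qquad\|\kappa_j\|_\infty\le CR .
$$
Hardy's inequality on the discs $D_m$ gives
$$
\|a_jv\|_s\le C(R^2\|\nabla v\|_s+R\|v\|_s).
$$
These bounds are uniform in $\varrho$, and they also hold for derivatives with respect to $e$. Hence $\|\mathcal H^\varrho-\mathrm{id}\|_{C^2}\le CR|\log R|$.

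Fix $R$ so small that $\|D\mathcal H^\varrho-I\|\le\frac12$, that $\mathcal H^0$ has a zero $e^\circ$ inside the ball, and that Lemma 6.3 applies to all $b_m(e^\circ)$.

Rotate and rescale the feedbacks of that lemma in the same way as $Z_0$. This gives feedbacks $\alpha_m$ with $\alpha_md_m=\eta_m$, of size $O(1/\varrho)$, supported within distance $O(\varrho)$ of $x_m$. Put $\alpha=\sum_m\alpha_m$. For small $\varrho>0$, the sum in (6.5) equals $\alpha a_j$. So (6.5) becomes
$$
S_0+a_j^2+\alpha(w_j+\mathcal WZ_j)+\mathcal G_j^\varrho(e),\qquad\mathcal G^\varrho_j=\mathcal H_j^\varrho-\alpha(w_j+\hat z_j).
$$
It remains to find a zero of $\mathcal G^\varrho$ with invertible derivative, since $\mathcal G^\varrho(e)$ can then serve as the new parameter.

*Step 3: choice of $\varrho$.* By Hardy's inequality and dominated convergence, $\mathcal G^\varrho(e^\circ)\to\mathcal H^0(e^\circ)=0$ as $\varrho\to0$. The second derivatives of $\mathcal G^\varrho$ are bounded uniformly in $\varrho$. By the quantitative inverse function theorem, it suffices to bound $D\mathcal G^\varrho(e^\circ)^{-1}$ uniformly.

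For $\varrho>0$ the derivative is the identity plus a compact operator. If there were no uniform bound, we could find $\varrho\to0$ and directions $\dot e$ with $\|\dot e\|_s=1$ and $D\mathcal G^\varrho(e^\circ)\dot e\to0$.

By Lemma 6.1, the variation of $w_j+\hat z_j$ is $\mathcal U\dot e_j$ plus a uniformly bounded function. So the $j$-th component of $D\mathcal G^\varrho(e^\circ)\dot e$ is
$$
\dot e_j+(2a_j-\alpha)\mathcal U\dot e_j
$$
plus terms that are dominated by a fixed $L^s$ function or bounded in $L^{2s}$. These terms tend to zero in $L^s$ on discs of radius $O(\varrho)$.

Fix $j$ and $m$. Along a subsequence, $\varrho^{2/s}\dot e_j(x_m+\varrho\,\cdot)$ converges weakly in $L^s(\mathbb C)$. Up to a rotation, the limit lies in the kernel of $\mathcal L_+$ or $\mathcal L_-$, so it is zero. Since $\mathcal U$ is locally compact, $\alpha_m\mathcal U\dot e_j\to0$ in $L^s$. This holds for all $j$ and $m$, so $D\mathcal H^\varrho(e^\circ)\dot e\to0$. This contradicts $\|D\mathcal H^\varrho-I\|\le\frac12$. ∎

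### 6.4. Removing the feedback

**Proposition 6.5.** *If there is a family with feedback $\alpha$, then there is one with feedback zero.*

*Proof.* *Step 1: correctors.* Let $A(x,\xi)$ be a complex trigonometric polynomial in $\xi\in\mathbb R^2$ with coefficients in $C_c^\infty(B)$, and let $\langle\cdot\rangle$ denote the mean in $\xi$. Define real-linear maps $P_l(x,\xi)$ and $V_l(x,\xi)$ on $\mathbb C$ by
$$
V_0=I,\qquad\mathcal D_\xi P_{l+1}=AV_l-\langle AV_l\rangle,\quad\langle P_{l+1}\rangle=0,\qquad V_{l+1}=\mathcal W_\xi P_{l+1}.
$$
Let $n\ge2$. Suppose that $\langle AV_l\rangle=0$ for $l\le n-2$, and write $\alpha=\alpha_0+\langle AV_{n-1}\rangle$.

For large $\lambda$ put $\delta=\lambda^{-1/n}$. For $v\in W^{1,s}(B)$ let $v_\lambda$ be its mollification at scale $1/\lambda$. Put
$$
Z=\lambda^{-1}\sum_{l=1}^n\delta^lP_l(x,\lambda x)v_\lambda,\qquad z=\mathcal WZ,\qquad A_\lambda=\lambda\delta A(x,\lambda x).
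$$
On the support of $A$ we have
$$
\lambda\|v-v_\lambda\|_s+\|v_\lambda\|_{W^{1,s}}+\lambda^{-1}\|\nabla^2v_\lambda\|_s\le C\|v\|_{W^{1,s}}.
$$
Since $\lambda\delta^n=1$, it follows that
$$
z=\sum_{l=1}^n\delta^lV_lv_\lambda+O(\delta/\lambda),\qquad
\mathcal DZ=A_\lambda\sum_{l=0}^{n-1}\delta^lV_lv_\lambda-\langle AV_{n-1}\rangle v_\lambda+O(\delta).
$$
Here the remainders are measured as linear operators from $W^{1,s}$ to $L^s$. Also $\|z\|_{2s}\le C\delta\|v\|_{W^{1,s}}$. Therefore
$$
\alpha v+\mathcal DZ+2vz+z^2=(\alpha_0+A_\lambda)(v+z)+\mathcal R(v),\tag{6.6}
$$
where $\mathcal R:W^{1,s}\to L^s$ is the sum of a linear and a quadratic map, each of norm $O(\delta)$.

Add $Z$, with $v=w_j[e]$, to the $j$-th member of the family. For large $\lambda$, the map $e\mapsto(e_j+\mathcal R(w_j[e]))_j$ is $C^1$-close to the identity on a fixed ball, and we take it as the new parameter. By (6.1) and (6.6) we obtain a family with feedback $\alpha_0+A_\lambda$.

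*Step 2: reduction to a complex-linear feedback.* Write $\alpha v=a_1v+a_2\bar v$. Lemma A.1(i) provides $A$ with $\langle A\rangle=0$ and $\langle AV_1\rangle v=a_2\bar v$. Step 1 with $n=2$ gives a family whose feedback is multiplication by a complex function $a\in C_c^\infty(B)$.

*Step 3: removal.* Lemma A.1(ii) provides $A=-2\nabla^\perp_\xi P$, with $P$ real, such that $\langle A\rangle=\langle AV_1\rangle=0$ and $\langle AV_2\rangle v=av$. Apply Step 1 with $n=3$ and $\alpha_0=0$.

The field $W=\mathcal W(\delta P(x,\lambda x))$ satisfies $\|A_\lambda+2W\|_\infty\le C\delta$. We put this difference into $\mathcal R$ and obtain a family with feedback $-2W$. Finally, add $\delta P(x,\lambda x)$ to every member. By (6.1) this cancels the feedback and adds only a smooth stress independent of $j$. ∎

### 6.5. The main result

**Theorem 6.6.** *Let $\nu>0$ and $g\in\mathcal G_{3/2}$. Let $u_1^*,\dots,u_k^*$ be admissible, and let $B$ be an open disc with $\overline B\subset\Omega_2[u_j^*]$ for all $j$. For every $\epsilon>0$ there is one balanced force $f\in C_c^\infty(B)^2$ such that (2.1), with the data $(g,f)$, has solutions $(u_j,w_j,p_j)$ with*
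$$
\|u_j-u_j^*\|_{W^{2,q}(\Omega_1)}<\epsilon,\qquad j=1,\dots,k .
$$

*Proof.* By Lemma 3.2 we may assume Hypothesis 3.1 for each $u_j^*$. Propositions 6.4 and 6.5 give a family with feedback zero. At $e=0$ its members have the common force $f=\partial S$ with $S\in C_c^\infty(B)$. This force is balanced, being the divergence of a compactly supported symmetric tensor. ∎

By choosing a finite net, one force can in the same way produce an equilibrium within $\epsilon$ of every member of a compact set of admissible displacements whose fluid domains contain $\overline B$.

**Remark 6.7.** Theorem 6.6 fails without the convection term. Let $z$ be the Stokes flow in all of $D$, with homogeneous boundary conditions, driven by a smooth force with nonzero resultant supported inside the core. By uniqueness and analyticity, $z\not\equiv0$ on $\Gamma$.

Extend the velocities of two equilibria with the same data by zero into the bodies. Their difference vanishes on the core. Testing with $z$ shows that $\int_\Gamma\Lambda u\cdot z(y)$ has the same value for both equilibria. This continuous functional vanishes at $u=0$ and is positive at $u=\delta\Lambda^{-1}(z|_\Gamma)$ for small $\delta>0$. These two targets therefore cannot be approximated simultaneously.

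**Remark 6.8.** For the coupling $\Lambda u=-p(y)y'^\perp$ of [11, 13], Theorems 5.2 and 6.6 hold for smooth admissible targets such that $\Lambda u^*=-p_0y'^\perp$ and $h\mapsto\Lambda h+p_0h'^\perp$ is onto $H_1$. The latter is true when $p_0$ is small in $C^1$. Only two points of the proof change.

First, we choose the base flow with wall shear $1$. The symbol in Lemma 3.3 becomes $\Lambda_0-\begin{pmatrix}0&ip_0\\-ip_0&-2i\end{pmatrix}$. Its determinant has imaginary part $2\lambda_1\ne0$, so Lemma 3.2 is not needed.

Second, in Lemma 3.4 and in Step 1 of Proposition 5.1, once $\varphi=0$, pressure variations show that $\ell_3$ annihilates normal loads. This gives $\ell_2=0$. Variations of $h$ then give $\ell_3=0$, because surjectivity persists for the nearby interface pressures that occur.

## Appendix A. Two mean stresses

We use the notation of Section 6.4.

**Lemma A.1.** *Let $a\in C_c^\infty(B;\mathbb C)$.*

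*(i) There is $A$ with $\langle A\rangle=0$ and $\langle AV_1\rangle v=a\bar v$.*

*(ii) There is a real trigonometric polynomial $P$, with coefficients in $C_c^\infty(B)$, such that $A=-2\nabla_\xi^\perp P$ satisfies $\langle A\rangle=\langle AV_1\rangle=0$ and $\langle AV_2\rangle v=av$.*

*Proof.* Let $\chi\in C_c^\infty(B)$ be real and equal to one on the support of $a$. With frequencies regarded as complex numbers,
$$
\mathcal De^{ik\cdot\xi}=2ik^2e^{ik\cdot\xi},\qquad\mathcal W(ce^{ik\cdot\xi})=\tfrac k2\big(\bar ce^{-ik\cdot\xi}-ce^{ik\cdot\xi}\big).
$$

(i) Let $A=\sum_kA_ke^{ik\cdot\xi}$ with $k\in\{\pm1,\pm i\}$. In $\langle AV_1\rangle v$, the terms complex-linear in $v$ cancel between $k$ and $-k$. What remains is $\frac i4\sum_kk^3|A_k|^2\bar v$. Take $A_{\pm1}=\chi\pm\operatorname{Im}a$ and $A_{\pm i}=\chi\pm\operatorname{Re}a$.

(ii) The functions $\phi_l=\operatorname{Re}(P_lv)$ satisfy, in the variable $\xi$,
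$$
\Delta^2\phi_1=v\cdot\nabla\Delta P,\qquad\Delta^2\phi_2=\nabla^\perp P\cdot\nabla\Delta\phi_1+\nabla^\perp\phi_1\cdot\nabla\Delta P .
$$
Moreover $\langle AV_l\rangle v=2\sum_kk^2\hat P(k)\hat\phi_l(-k)$. We have $\hat\phi_1(k)=-i(v\cdot k)|k|^{-2}\hat P(k)$, so $\langle AV_1\rangle=0$ by oddness. Next,
$$
\langle AV_2\rangle v=-2i\sum_{k+l+m=0}\frac{k^2}{|k|^4}\,(l\times m)\,(|m|^2-|l|^2)\,\frac{v\cdot l}{|l|^2}\,\hat P(k)\hat P(l)\hat P(m).
$$
Take $(k_1,k_2,k_3)=(1,2i,-1-2i)$ and put $\Pi=\hat P(k_1)\hat P(k_2)\hat P(k_3)$. The six orderings of this triple contribute to the sum $\Pi$ times
$$
2\Big[\Big(-\frac{v_1}5+\frac{v_2}{10}\Big)+\Big(\frac{4v_1}5-\frac{2v_2}5\Big)+\frac{3(-3+4i)}{25}\Big(v_1+\frac{v_2}2\Big)\Big]=\frac{12}{25}(1+2i)v .
$$
The opposite triple contributes $-\overline\Pi$ times the same expression. Multiplying all three frequencies by $10i$ multiplies the expression by $10i$.

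Let $P$ have the frequencies $\pm k_j$ and $\pm10ik_j$. They contain no further triple with sum zero. In each of the two triples take the coefficients $\chi,\chi,i\gamma$, with real functions $\gamma=\gamma_1$ and $\gamma=\gamma_2$ supported in the support of $a$, and take the conjugate coefficients at the opposite frequencies. Then
$$
\langle AV_2\rangle v=\tfrac{48}{25}(1+2i)(\gamma_1+10i\gamma_2)\,v ,
$$
which equals $av$ for suitable $\gamma_1,\gamma_2$. ∎

## References

[1] D. Bonheure, G. P. Galdi, F. Gazzola, Stability of equilibria and bifurcations for a fluid-solid interaction problem, arXiv:2406.04162.

[2] D. Bonheure, G. P. Galdi, C. Patriarca, Equilibrium configurations and their uniqueness in a fluid-solid interaction problem, arXiv:2512.21130.

[3] J.-M. Coron, On the controllability of the 2-D incompressible Navier–Stokes equations with the Navier slip boundary conditions, ESAIM Control Optim. Calc. Var. 1 (1996).

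[4] C. De Lellis, L. Székelyhidi Jr., Dissipative continuous Euler flows, Invent. Math. 193 (2013).

[5] U. Frisch, Z. S. She, P. L. Sulem, Large-scale flow driven by the anisotropic kinetic alpha effect, Physica D 28 (1987).

[6] G. P. Galdi, *An Introduction to the Mathematical Theory of the Navier–Stokes Equations*, 2nd ed., Springer, 2011.

[7] G. P. Galdi, M. Kyed, Steady flow of a Navier–Stokes liquid past an elastic body, Arch. Ration. Mech. Anal. 194 (2009).

[8] O. Glass, T. Horsin, Lagrangian controllability at low Reynolds number, ESAIM Control Optim. Calc. Var. 22 (2016).

[9] C. Grandmont, Existence for a three-dimensional steady state fluid-structure interaction problem, J. Math. Fluid Mech. 4 (2002).

[10] M. Higaki, F. Sueur, A Runge-type approximation theorem for the 3D unsteady Stokes system, arXiv:2408.17228.

[11] M. Hintermüller, A. Kröner, Differentiability properties for boundary control of fluid-structure interactions of linear elasticity with Navier–Stokes equations with mixed-boundary conditions in a channel, arXiv:2109.02168.

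[12] L. Hörmander, Pseudo-differential operators and non-elliptic boundary problems, Ann. of Math. 83 (1966).

[13] I. Lasiecka, K. Szulc, A. Żochowski, Boundary control of small solutions to fluid–structure interactions arising in coupling of elasticity with Navier–Stokes equation under mixed boundary conditions, Nonlinear Anal. Real World Appl. 44 (2018).

[14] I. Mikuš, B. Muha, Analyticity of the data-to-solution map for a stationary Navier–Stokes fluid-structure interaction problem, arXiv:2608.23314.

[15] C. B. Morrey, On the analyticity of the solutions of analytic non-linear elliptic systems of partial differential equations I, Amer. J. Math. 80 (1958).

[16] D. M. Pellegrino, E. V. Teixeira, Runge approximation for the $p$-Laplace equation, arXiv:2612.35857.

[17] M. H. Protter, Unique continuation for elliptic equations, Trans. Amer. Math. Soc. 95 (1960).

[18] M. Scholle, A. Haas, P. H. Gaskell, A first integral of Navier–Stokes equations and its applications, Proc. R. Soc. A 467 (2011).

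[19] T. Wick, W. Wollner, On the differentiability of fluid-structure interaction problems with respect to the problem data, J. Math. Fluid Mech. 21 (2019).

[20] V. I. Yudovich, An example of loss of stability and generation of a secondary flow in a closed vessel, Math. USSR-Sb. 3 (1967).
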